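# Self-Calibrating Indirect Query Bayesian Optimization with Multi-resolution Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Indirect Query Bayesian Optimization (IQBO), the agent sees only noisy conditional expectations of the function $f$ that it wants to maximize. The conditional distribution has so far been assumed known or learned from offline data. We show that neither is needed when the queries form a location-scale family and $f$ is drawn from a stationary Gaussian process on $\mathbb R^d$, in a class that includes the Matérn and squared exponential priors. The unknown averaging window may be any probability measure with exponential tails.

For every such window, our policy recovers $f$ within a constant factor of the best mean squared error available to an agent who knows both the window and the prior. The price is one more resolution level (or a wider interval of resolutions), and a polylogarithmic factor in the number of queries and in the size of the queried region. This gives a simple regret bound for every window.

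For Matérn priors of known smoothness and an interval of resolutions, the regret exponent is optimal for the Gaussian window, and in the worst case over windows with Fourier decay of a given order $\beta>d/2$. These lower bounds hold for adaptive policies that know the window. We also show that the guarantees fail with a single resolution, and for worst-case functions in a reproducing kernel Hilbert space (RKHS).

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function with the help of a Gaussian process (GP) prior (Garnett 2023). Zhang et al. (2024) introduced IQBO, in which a query $a$ returns a noisy value of $\mathbb E[f(X)\mid A=a]$ while the goal is still to maximize $f$. A central example is multi-resolution feedback, where the query chooses the centre and the width of an averaging window.

To locate the maximum, the agent has to undo the averaging, and this appears to require $p(x|a)$. Zhang et al. learn it from offline pairs $(x_j,a_j)$, and their regret bounds assume that it is known. Both options are demanding. In particular, offline pairs reveal the very variable that indirect feedback hides. We therefore ask: *can the feedback supply its own calibration, and at what statistical cost?*

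This is a blind deconvolution problem, with both factors nonparametric and only one draw of $f$. The Fourier transform of the window may vanish, oscillate, or decay at any rate. An estimate of the window is therefore difficult to invert without losing accuracy.

Our policy never estimates the window. Dilating a linear filter in both location and resolution dilates the unknown kernel that the filter applies to $f$. The only kernel of mass one that is unchanged by dilation is the point mass. We show that, under the GP prior, the disagreement between a filter and its own dilation measures the error of the filter up to constants. This disagreement can be observed, and minimizing it is a least squares problem.

Our **contributions** are as follows.

1. We propose Zoom Calibration, a policy for multi-resolution IQBO that uses no offline data and no model of the window (Section 4).
2. For stationary priors satisfying Assumption 1 and every window with exponential tails, we prove a constant-factor oracle inequality against the best known-window design, and deduce a simple regret bound. The policy uses polylogarithmically more queries, a polylogarithmically larger region and an extended set of resolutions (Theorem 1).
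3. For Matérn priors and continuous resolutions, we show that not knowing the window leaves the optimal regret exponent unchanged, both for the Gaussian window and in the worst case over windows of order $\beta>d/2$ (Theorem 2).
4. We show that neither the second resolution nor the randomness of $f$ can be dropped (Theorem 3).

## 2 Problem Setup and Motivations

The function $f$ is defined on $\mathbb R^d$, and we wish to maximize it over $\mathcal X=[0,1]^d$. A query $a=(\xi,\delta)$ has a location $\xi\in\mathbb R^d$ and a resolution $\delta>0$. Its conditional distribution $p_a$ is the law of $\xi+\delta U$, where $U$ has an unknown law $\phi$, called the *window*. The feedback is
$$z=g(a)+\epsilon,\qquad g(a)=\int f\,dp_a,$$
with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$.

**Motivation: Uncalibrated Instruments.** An imaging system may have a known zoom factor and an unknown point spread function. A data provider may disclose the radius of aggregation and withhold the weights. In both cases the agent controls $(\xi,\delta)$ and never sees a sample of $U$.

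**Motivation: Hierarchical and Continuous Resolutions.** A search tree offers a geometric sequence of resolutions, whereas a zoom lens offers an interval. We treat both. Fix a zoom ratio $\rho\in(0,1)$ and a finest benchmark resolution $\delta_0$.

| | Discrete model | Continuous model |
|---|---|---|
| Benchmark resolutions $\Delta$ | $\{1,\rho,\dots,\delta_0\}$ | $[\delta_0,1]$, with $\delta_0<1$ |
| Filter resolutions $\Delta_1$ | $\Delta$ | $(\rho\delta_0,1]$ |
| Queried resolutions $\Delta_2$ | $\Delta\cup\{\rho\delta_0\}$ | $(\rho^3\delta_0,1]$ |
| Zoom factors $Q$ | $\{1\}$ | $(\rho,1]$ |
| Haar measure $\gamma$ | counting measure on $\rho^{\mathbb Z}$ | $d\delta/(\delta\log(1/\rho))$ |

In both models $\gamma(Q)=1$, and we write $da=d\xi\,\gamma(d\delta)$. In the discrete model with $\delta_0=1$, our policy uses only two resolutions.

**Evaluation Metric.** Expectations are taken over $f$, the noise and the policy.

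**Definition 1 (Simple regret).** The simple regret of a recommendation $\tilde x\in\mathcal X$ is $r=\max_{\mathcal X}f-f(\tilde x)$.

**Definition 2 (Known-window error).** Let $\Lambda=\lceil\log^3T\rceil$ and
$$\mathcal E_T(\phi)^2=\inf\int_{\mathcal X}\operatorname{Var}\big(f(x)\mid z_1,\dots,z_T\big)\,dx,$$
where the infimum is over all designs $a_1,\dots,a_T$ with $|\xi_t|\le\Lambda$ and $\delta_t\in\Delta$.

The posterior variance depends only on the realized design. Hence no policy with $T$ such queries has integrated mean squared error below $\mathcal E_T(\phi)^2$, even if it is adaptive and knows the window and the prior.

We write $\widehat K(\omega)=\int e^{-i\omega\cdot x}K(dx)$, and fix constants $A\ge1$ and $\alpha\in(0,1/2]$.

**Assumption 1.** $f(x)=\int\kappa(y-x)W(dy)$, where $W$ is white noise, $\|\kappa\|_2=1$, and $\int_{|y|>t}\kappa^2\le Ae^{-t/A}$ for all $t\ge0$. The spectral density $S=(2\pi)^{-d}|\widehat\kappa|^2$ satisfies $S(\omega)\ge1/A$ for $|\omega|\le2$, and
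$$S(t\omega)\le A\,t^{-d-2\alpha}S(\omega)\qquad\text{for }|\omega|\ge1,\ t\ge1.$$

This covers every Matérn prior, with $\alpha=\min(\nu,1/2)$ for smoothness $\nu$. It also covers the squared exponential prior, with $\alpha=1/2$.

**Assumption 2.** $\int e^{|u|/A}\phi(du)\le2$.

The window need not have a density or be symmetric, and $\widehat\phi$ may have zeros. Unless stated otherwise, $c,C>0$ depend only on $d,A,\alpha,\rho,\delta_0,\sigma$.

## 3 Background and Related Work

**Gaussian Processes and Linear Feedback.** For a finite signed measure $K$, let
$$\|K\|^2=\operatorname{Var}\Big(\int f\,dK\Big)=\|K*\kappa\|_2^2=\int|\widehat K|^2S .$$
Let $I_x$ be the unit mass at $x$, and $I=I_0$. When the window is known, the posterior mean is $\sum_t\lambda_t(x)z_t$ for suitable weights $\lambda_t(x)$, and the posterior variance is
$$\Big\|\sum_t\lambda_t(x)p_{a_t}-I_x\Big\|^2+\sigma^2\sum_t\lambda_t(x)^2.\tag{1}$$
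Chau, Bouabid and Sejdinovic (2021) estimate this posterior from offline pairs.

**Indirect Query and Integrated Feedback.** Zhang, Tsuchida and Ong (2022) study GP bandits with averages over known cells. Linear partial monitoring also assumes known observation maps (Kirschner, Lattimore and Krause 2023). Zhang et al. (2024) bound $\max f-\max_tg(a_t)$ for a known conditional distribution, and remark that simple regret requires further assumptions. Xu et al. (2026) treat unknown aggregation when fine observations can also be bought. Here no direct observation of $f$ is ever available.

**Deconvolution with an Unknown Kernel.** Most statistical guarantees use a sample from the kernel (Johannes 2009), a noisy copy of the operator (Delattre et al. 2012), or a known test pattern (Hall and Qiu 2007). Gassiat, Le Corff and Lehéricy (2022) avoid such data in density estimation by exploiting independent noise components, and obtain logarithmic rates. Tobar, Robert and Silva (2023) fit the filter within a GP model.

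The closest idea is due to Delbracio et al. (2012), who recover a point spread function from two photographs taken at different distances. Belomestny (2003) uses a related product over dilations in a constrained deconvolution problem. Identification from two scales is thus known. To our knowledge, a risk guarantee that matches the known-window optimum for each individual window is new.

Consistency across scales also serves as a training signal in imaging (Michaeli and Irani 2013; Scanvic et al. 2023, with a known operator). Competing with the best linear filter by convex optimization follows the structure-blind denoising approach of Ostrovsky et al. (2016). Measuring bias by comparing two scales is the principle behind Richardson extrapolation and Lepski's method.

## 4 Methods

We first describe the consistency relation between resolutions, and then turn it into an algorithm.

### 4.1 Zoom Consistency

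A *filter* is a function $v(u,\delta)$ on $\mathbb R^d\times\Delta_1$. Its *effective kernel* is $K_v=\int v(a)p_a\,da$. This kernel is unknown, but its mass $\int v\,da$ is known. Let $Z_qK$ be the image of $K$ under $x\mapsto qx$, and put
$$v_{x,q}(\xi,\delta)=q^{-d}v\big((\xi-x)/q,\ \delta/q\big).$$
A change of variables gives
$$\int v_{x,q}(a)g(a)\,da=\int f(x+y)\,(Z_qK_v)(dy).\tag{2}$$
The difference between the outputs at zooms $q$ and $\rho q$ therefore applies to $f$ the kernel
$$D_{v,q}=Z_q(K_v-Z_\rho K_v).$$
We seek a filter of mass one for which this difference is small. A very wide average would meet this goal trivially, so the loss must give extra weight to low frequencies.

### 4.2 Zoom Calibration

Let $L$ be the smallest power of two with $L\ge\Lambda^{2d+4}$, and let $m=L^{2d+4}$. Fix a smooth probability density $\psi$ supported in the unit ball. For a function $y$ on $[-L,L]^d\times Q$, define
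$$|y|_\psi^2=\int_Q\bigg[\int_{\mathcal X}y(x,q)^2dx+\sum_{\ell=1,2,4,\dots,L}\ell^{d+1}\Big(\int\psi(x)y(\ell x,q)\,dx\Big)^2\bigg]\gamma(dq).$$

Partition $[-\Lambda^2,\Lambda^2]^d\times\Delta_1$ into $T^{O(d/\alpha)}$ cells of positive measure and diameter at most $T^{-1/(2\alpha)}$. Let $V$ be the span of their indicators. Let $B=[-2L,2L]^d\times\Delta_2$, with measure $|B|$, and let $\mathbf e$ be the first coordinate vector. Finally, let $G(s)$ be the coarsest dyadic grid in $\mathcal X$ with mesh at most $s^{1/\alpha}$.

**Algorithm 1: Zoom Calibration**

1. For each batch $b=1,\dots,2m$, draw $Tm$ independent points $a_{b,t}$ from $da/|B|$ on $B$. Shift their locations by $c_b$, where $c_b=10Lb\,\mathbf e$ for $b\le m$ and $c_b=0$ for $b>m$. Query the shifted points and observe $z_{b,t}$.
2. Form the empirical outputs and their differences,
$$Y_bv(x,q)=\frac{|B|}{Tm}\sum_tz_{b,t}\,v_{x,q}(a_{b,t}),\qquad \tilde R_bv(x,q)=Y_bv(x,q)-Y_bv(x,\rho q).$$
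3. Among $v\in V$ with $\int v=1$, find the minimizer $\tilde v$ of
$$\tilde J(v)^2=\frac1m\sum_{b\le m}|\tilde R_bv|_\psi^2+\frac{\|v\|_2^2}{T}.$$
4. Let $\tilde f(x)$ be the median of $Y_b\tilde v(x,\rho)$ over $b>m$, clipped to $[-T,T]$.
5. **Return** a maximizer $\tilde x$ of $\tilde f$ on $G(\tilde J(\tilde v))$.

Step 3 is a ridge regression with one linear constraint. The algorithm uses nothing about the window, and nothing about the prior except $\alpha$.

## 5 Theoretical Analysis

We take $T\ge C$ throughout. A quantity is *negligible* if it is $O(T^{-N})$ for every $N$, uniformly under Assumptions 1 and 2. All proofs are in the Appendix.

### 5.1 Oracle Inequality for Zoom Calibration

Let $w(\omega)=\max(1,|\omega|^{-d-1})$ and $\|K\|_*^2=\int|\widehat K|^2Sw$, so that $\|K\|\le\|K\|_*$. In this norm, the error of a kernel is equivalent to its disagreement with its own dilation.

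**Lemma 1.** For $q\in(0,1]$, we have $\|Z_qK\|_*\le Cq^\alpha\|K\|_*$. If $K$ has mass one and $\int|x|\,|K|(dx)<\infty$, then
$$c\|K-I\|_*\le\|K-Z_\rho K\|_*\le C\|K-I\|_* .$$

By (2) and stationarity, the population version of the objective is
$$J(v)^2=\int_Q\int|\widehat D_{v,q}|^2Sw_L\,d\omega\,\gamma(dq)+\frac{\|v\|_2^2}T,\qquad w_L(\omega)=1+\sum_\ell\ell^{d+1}|\widehat\psi(\ell\omega)|^2 .$$
The next lemma shows that the finitely many scales $\ell\le L$ suffice.

**Lemma 2.** For $v\in V$ of mass one,
$$\|Z_\rho K_v-I\|\le CJ(v),\qquad J(v)\le C\|K_v-I\|_*+\|v\|_2/\sqrt T.$$

We then convert the best known-window design, however irregular, into a feasible filter.

**Lemma 3.** Some $v\in V$ of mass one has $J(v)\le C\mathcal E_T(\phi)$.

Finally, one sample path determines $J$ on all of $V$. Polylogarithmically many blocks suffice, although $V$ has polynomial dimension.

**Lemma 4.** Except with negligible probability, $J(v)/2\le\tilde J(v)\le2J(v)$ for all $v\in V$.

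**Theorem 1 (Oracle inequality and simple regret).** Suppose that Assumptions 1 and 2 hold, in either resolution model. Algorithm 1 makes $T(\log T)^{O(d^2)}$ queries, with resolutions in $\Delta_2$ and locations within distance $(\log T)^{O(d^2)}$ of $\mathcal X$. It satisfies
$$\sup_{x\in\mathcal X}\mathbb E\big(\tilde f(x)-f(x)\big)^2\le C\,\mathcal E_T(\phi)^2,\qquad
\mathbb E\,r\le C\,\mathcal E_T(\phi)\sqrt{\log\big(2+1/\mathcal E_T(\phi)\big)}.$$
Moreover:

(a) In the continuous model, $\mathcal E_T(\phi)\to0$ for every window.

(b) For a Matérn prior, both bounds remain valid if every resolution queried by the algorithm is multiplied by a fixed $s\ge1$. The constants then also depend on $s$ and the kernel.

*Remark.* Part (b) shows that, for Matérn priors, the result does not rely on sharper measurements. Take the discrete model with $\delta_0=1$, $\rho=1/2$ and $s=2$. An agent with an unknown window at widths $1$ and $2$ then competes with an agent who knows the window at width $1$.

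### 5.2 Regret Rates for Matérn Priors

We now fix a Matérn prior of smoothness $\nu$ and use the continuous model. A window has *order* $\beta\ge0$ if
$$\Phi(\omega):=\int_\Delta|\widehat\phi(\delta\omega)|^2\gamma(d\delta)\asymp(1+|\omega|^2)^{-\beta}.$$
For example, the uniform distribution on a ball has order $(d+1)/2$. In Sections 5.2 and 5.3, constants and $o(1)$ terms may depend on the window and the kernel.

**Lemma 5.** If $\phi$ satisfies Assumption 2 and has order $\beta$, then $\mathcal E_T(\phi)\le T^{-\nu/(2\nu+2\beta+d)+o(1)}$. If $\phi$ is standard Gaussian, then $\mathcal E_T(\phi)\le C(\log T)^{-\nu/2}$.

For $\nu>2$ we modify Step 5. Split $\mathcal X$ into the largest dyadic cubes with side $h\le\tilde J(\tilde v)^{1/\nu}$. On each cube, interpolate $\tilde f$ at equispaced tensor nodes, including the boundary, with degree $\lceil\nu\rceil$ in each variable. Return a maximizer of this continuous interpolant.

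**Theorem 2 (Optimal regret exponents).** Let $\theta=\max(\nu,2\nu-2)$, and let $n$ be the total number of queries. The upper bounds below hold for the policy just described, which knows $\nu$ but nothing about the window. The lower bounds hold for every adaptive policy that knows the window and queries anywhere in $\mathbb R^d\times\Delta_2$.

(a) For every window of order $\beta$ satisfying Assumption 2,
$$\mathbb E\,r\le n^{-\theta/(2\nu+2\beta+d)+o(1)}.$$
For each $\beta>d/2$, some window of order $\beta$ with exponential tails forces $\mathbb E\,r\ge n^{-\theta/(2\nu+2\beta+d)-o(1)}$.

(b) For the Gaussian window, the upper and lower bounds are both $(\log n)^{-\theta/2+o(1)}$.

*Remark.* The mean squared error bound in Theorem 1 holds window by window. The regret lower bound in (a) is a worst case over windows of a given order. For a particular window with sharp edges, an informed adaptive policy may do better by concentrating its queries.

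### 5.3 Limits of Self-Calibration

**Theorem 3.** Fix a Matérn kernel of smoothness $\nu$.

(a) Suppose that only the resolution $\delta=1$ is available. There are two windows with exponential tails, mean zero and identity covariance, such that every policy has $\mathbb E\,r\ge c$ under one of them, for any number of queries.

(b) Use the continuous model and let $\beta>d/2$. There are two windows of order $\beta$ with exponential tails such that every policy with $n\ge2$ queries has expected regret at least $c(\log n)^{-\nu/2-d/4}$, for one of these windows and some fixed $f$ in the RKHS unit ball.

If the window in (b) is known, the filter constructed for Lemma 5 gives a polynomial rate, because $\|K-I\|$ is also the largest bias over the RKHS unit ball. The GP and RKHS formulations of IQBO thus differ sharply once the conditional distribution is unknown.

## 6 Conclusion

Under the GP priors considered here, multi-resolution feedback can replace both knowledge of the conditional distribution and offline samples from it. A single least squares fit achieves the known-window error up to a constant for every window with exponential tails. Our logarithmic overheads are large and have not been optimized, and calibration uses queries outside $\mathcal X$. It remains open to calibrate within a fixed region, and to determine for which individual windows the best adaptive regret can be matched.

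## References

Belomestny, D. 2003. Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

Chau, S. L.; Bouabid, S.; and Sejdinovic, D. 2021. Deconditional downscaling with Gaussian processes. *NeurIPS*.

Delattre, S.; Hoffmann, M.; Picard, D.; and Vareschi, T. 2012. Blockwise SVD with error in the operator and application to blind deconvolution. *Electronic Journal of Statistics* 6.

Delbracio, M.; Almansa, A.; Morel, J.-M.; and Musé, P. 2012. Subpixel point spread function estimation from two photographs at different distances. *SIAM Journal on Imaging Sciences* 5.

Garnett, R. 2023. *Bayesian Optimization*. Cambridge University Press.

Gassiat, É.; Le Corff, S.; and Lehéricy, L. 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Hall, P.; and Qiu, P. 2007. Nonparametric estimation of a point-spread function in multivariate problems. *Annals of Statistics* 35.

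Huang, D.; Niles-Weed, J.; Tropp, J. A.; and Ward, R. 2022. Matrix concentration for products. *Foundations of Computational Mathematics* 22.

Johannes, J. 2009. Deconvolution with unknown error distribution. *Annals of Statistics* 37.

Kirschner, J.; Lattimore, T.; and Krause, A. 2023. Linear partial monitoring for sequential decision-making. arXiv:2302.03683.

Michaeli, T.; and Irani, M. 2013. Nonparametric blind super-resolution. *ICCV*.

Ostrovsky, D.; Harchaoui, Z.; Juditsky, A.; and Nemirovski, A. 2016. Structure-blind signal recovery. *NeurIPS*.

Ricard, É.; and Xu, Q. 2016. A noncommutative martingale convexity inequality. *Annals of Probability* 44.

Scanvic, J.; Davies, M.; Abry, P.; and Tachella, J. 2023. Scale-equivariant imaging. arXiv:2312.11232.

Tobar, F.; Robert, A.; and Silva, J. F. 2023. Gaussian process deconvolution. arXiv:2305.04871.

Xu, J.; Jha, S.; Singh, A.; and Wilder, B. 2026. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704.

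Zhang, M.; Bouabid, S.; Ong, C. S.; Flaxman, S.; and Sejdinovic, D. 2024. Indirect query Bayesian optimization with integrated feedback. arXiv:2412.13559.

Zhang, M.; Tsuchida, R.; and Ong, C. S. 2022. Gaussian process bandits with aggregated feedback. *AAAI*.

## Appendix

### A.1 Proof: Oracle Inequality for Zoom Calibration

Assumption 1 gives $\|\kappa\|_1\le C$. Hence $S(\omega)\le C(1+|\omega|)^{-d-2\alpha}$, and $S(t\omega)\le CS(\omega)$ for all $\omega$ and $t\ge1$. Assumption 2 gives $|\widehat p_a-\widehat p_{a'}|\le\min(2,C|\omega||a-a'|)$. Integrating these bounds yields
$$\|Z_qK\|\le C\|K\|\ \ (q\in Q),\qquad \|I_x-I_y\|\le C|x-y|^\alpha,\qquad \|p_a-p_{a'}\|_*\le C\big(|a-a'|^\alpha+|a-a'|\big).\tag{3}$$

**Proof of Lemma 1.** The function $S_*=Sw$ satisfies
$$S_*(t\omega)\le Ct^{-d-2\alpha}S_*(\omega)\qquad(t\ge1,\ \omega\ne0).$$
Outside the unit ball, this is Assumption 1. Inside it, $S_*\asymp|\omega|^{-d-1}$ and $2\alpha\le1$. A dilation that crosses the unit sphere is a composition of these two cases. Therefore
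$$\|Z_qK\|_*^2=q^{-d}\int|\widehat K(\omega)|^2S_*(\omega/q)\,d\omega\le Cq^{2\alpha}\|K\|_*^2 .$$
Since $Z_\rho I=I$, this also proves the right-hand inequality.

For the left-hand inequality, the moment condition gives $|\widehat K(\omega)-1|=O(|\omega|)$, so $\|K-I\|_*<\infty$. Thus $\|Z_{\rho^N}K-I\|_*\to0$, and telescoping gives
$$\|K-I\|_*\le\sum_{i\ge0}\|Z_{\rho^i}(K-Z_\rho K)\|_*\le\frac{C}{1-\rho^\alpha}\|K-Z_\rho K\|_*.\qquad\square$$

**Proof of Lemma 2.** The rapid decay of $\widehat\psi$ gives $w_L\le Cw$. With Lemma 1, this proves the second claim.

For $1/L\le|\omega|\le1$, some scale $\ell$ has $1/2<\ell|\omega|\le1$, and then $|\widehat\psi(\ell\omega)|\ge\cos1$. So $w_L\ge cw$ on $|\omega|\ge1/L$. It remains to control $D=D_{v,q}$ at lower frequencies.

Let $\eta$ be the probability density proportional to $\prod_{i\le d}\prod_{j\ge1}\operatorname{sinc}^2(cx_i/j^2)$. For small $c$, its Fourier transform is supported in the unit ball. Also $\eta(x)\le Ce^{-c'\sqrt{|x|}}$, because each factor with $j^2\le c|x_i|/2$ is at most $1/4$.

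Put $\chi=\eta*1_{[-3\Lambda^2,3\Lambda^2]^d}$. Then $0\le\chi\le1$, and $1-\chi$ is negligible on $[-2\Lambda^2,2\Lambda^2]^d$. Moreover, $\int|x|^2\chi^2\le C\Lambda^{2d+4}\le CL$.

The measure $D$ is a signed mixture of laws $p_a$ with $\xi\in[-\Lambda^2,\Lambda^2]^d$ and $\delta\le1$. Its total weight is at most $2\|v\|_1\le C\Lambda^d\|v\|_2$. By Assumption 2, up to a negligible multiple of $\|v\|_2$,
$$\partial_j\widehat D(\zeta)=\int-ix_je^{-i\zeta\cdot x}\chi(x)\,D(dx).$$
For $|\zeta|\le1$, the integrand has Fourier support in $|\omega|\le2$, where $S\ge1/A$. Plancherel's theorem and Cauchy–Schwarz bound the integral by $C\sqrt L\,\|D\|$. Since $\widehat D(0)=0$,
$$\int_{|\omega|<1/L}|\widehat D|^2Sw\le\frac CL\sup_{|\zeta|\le1}|\nabla\widehat D(\zeta)|^2\le C\|D\|^2+\frac{\|v\|_2^2}T .$$
As $w_L\ge1$, we conclude that $\int_Q\|D_{v,q}\|_*^2\,\gamma(dq)\le CJ(v)^2$. For each $q\in Q$, Lemma 1 gives
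$$\|Z_\rho K_v-I\|\le C\|Z_qK_v-I\|_*\le C\|D_{v,q}\|_*.$$
Averaging over $q$ proves the first claim. $\square$

**Proof of Lemma 3.** Write $\mathcal E=\mathcal E_T(\phi)$. Since $\|p_a\|\le1$, the weights in (1) satisfy
$$1=\|I_x\|\le\Big\|\sum_t\lambda_tp_{a_t}-I_x\Big\|+\sqrt T\Big(\sum_t\lambda_t^2\Big)^{1/2}.$$
Hence $(1+T/\sigma^2)^{-1}\le\mathcal E^2\le1$. Choose a design with integrated variance at most $4\mathcal E^2$, and extend its weights $\lambda_t$ by zero outside $\mathcal X$.

*Averaging over translations and dilations.* With $q_t=\delta/\delta_t$, define
$$v_1(u,\delta)=\sum_t1\{q_t\in Q\}\,q_t^{-d}\lambda_t(\xi_t-u/q_t).$$
Changing variables gives
$$K_{v_1}-I=\int_Q\int_{\mathcal X}Z_q\Big[\Big(\sum_t\lambda_t(x)p_{a_t}-I_x\Big)*I_{-x}\Big]dx\,\gamma(dq).$$
By (1) and (3), $\|K_{v_1}-I\|\le C\mathcal E$. By (1) and Cauchy–Schwarz,
$$\|v_1\|_1+\|v_1\|_2\le C\sum_t\|\lambda_t\|_{L^2(\mathcal X)}\le C\sqrt T\,\mathcal E .$$

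*Correcting low frequencies.* We use a form of Tukey's twicing. Let $v_0$ be the uniform probability density on $\mathcal X\times\Delta_1$, and let $P=K_{v_0}$. Set
$$F=(I-K_{v_1})*\sum_{i=0}^{d-1}(I-P)^{*i},\qquad v_2=v_1+F*v_0,$$
where the last convolution acts on the location. Then
$$I-K_{v_2}=(I-K_{v_1})*(I-P)^{*d}.$$
In particular, $v_2$ has mass one. Since $|1-\widehat P|\le C\min(1,|\omega|)$ and $2d\ge d+1$, we obtain $\|K_{v_2}-I\|_*\le C\mathcal E$. The total variation of $F$ is at most $C(1+\|v_1\|_1)$, so $\|v_2\|_1+\|v_2\|_2\le C\sqrt T\mathcal E$.

*Passing to $V$.* The filter $v_1$ is supported in $|u|\le C\Lambda$, so Assumption 2 gives $\int e^{c|u|}|v_2|\le e^{C\Lambda}$. The integral of $(1+|u|)|v_2|$ outside $[-\Lambda^2,\Lambda^2]^d$ is therefore negligible. Replace that part of $v_2$ by the multiple of $v_0$ with the same mass. By (3), this changes the kernel negligibly in $\|\cdot\|_*$.

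Now average over each cell. This preserves the mass and does not increase the $L^2$ norm. By (3), it changes the kernel by at most $C\|v_2\|_1T^{-1/2}\le C\mathcal E$ in $\|\cdot\|_*$. The second claim of Lemma 2 finishes the proof. $\square$

The next proof uses one matrix inequality. Write $M_p(X)=(\mathbb E\|X\|_{\rm op}^p)^{1/p}$. If $X_i$ are independent centred random operators from a Euclidean space of dimension $N$ to a separable Hilbert space, then
$$M_p\Big(\sum_iX_i\Big)\le e\sqrt p\,\Big(\sum_iM_p(X_i)^2\Big)^{1/2}\qquad\text{for }p\ge\max(2,\log N).\tag{4}$$
Indeed, the same inequality holds with constant $\sqrt{p-1}$ when the Schatten $p$-norm replaces the operator norm (Ricard and Xu 2016; Huang et al. 2022). The two norms differ by a factor of at most $N^{1/p}\le e$. An infinite-dimensional range is handled by finite-rank projections.

**Proof of Lemma 4.** *Truncation.* Restrict $\kappa$ and $\phi$ to the ball of radius $L$, and mark the resulting objects by $\circ$. Both $\mathbb E(f(x)-f^\circ(x))^2$ and $\mathbb E(g(a)-g^\circ(a))^2$ are uniformly negligible.

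Given $W$ and the queries, the observations are Gaussian with covariance $\sigma^2\mathrm{Id}$. Replacing $g$ by $g^\circ$ shifts their mean by a vector of negligible expected length. So it changes the joint law of $W$ and the data negligibly in total variation, and we may assume that the data come from $g^\circ$.

Batch $b$ then depends on $W$ only within $c_b+[-4L,4L]^d$. The first $m$ batches are therefore independent and identically distributed. They are also independent of the other batches and of $f^\circ|_{\mathcal X}$.

Let $R_b=\mathbb E[\tilde R_b\mid W]$ and $H_{v,q}=D^\circ_{v,q}*\kappa^\circ$. Then
$$R_bv(x,q)=\int_{[-4L,4L]^d}H_{v,q}(y-x)\,W(c_b+dy).$$
The $L^2$ distance from $H_{v,q}$ to $D_{v,q}*\kappa$ is a negligible multiple of $\|v\|_2$, and $w_L\le CL^{d+1}$. Hence, uniformly on $V$,
$$\int_Q\|H_{v,q}\|_2^2\,\gamma(dq)\le2J(v)^2,\qquad\mathbb E|R_bv|_\psi^2+\frac{\|v\|_2^2}T=(1+o(1))J(v)^2.\tag{5}$$
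Below, operator norms are taken from $(V,J)$ to the Hilbert seminorm $|\cdot|_\psi$. Cauchy–Schwarz gives $|y|_\psi\le C\sqrt L\,\|y\|_2$. We take $p=\Lambda\ge\log\dim V$.

*Randomness of $f$.* Split $[-4L,4L]^d$ into cubes $C_i$ of volume $\tau$, and project the white noise onto their indicators. The corresponding approximation of $R_b$ is the sum of the independent operators
$$v\longmapsto\zeta_i\tau^{-1/2}\int_{C_i}H_{v,q}(y-x)\,dy,\qquad\zeta_i\sim\mathcal N(0,1).$$
By Young's inequality and (5), the $i$th operator has norm at most $C|\zeta_i|\sqrt{L\tau}$. Apply (4) and let $\tau\to0$. The approximations converge in mean square because $V$ is finite-dimensional, so Fatou's lemma gives
$$M_{2p}(R_b)\le CpL^{(d+1)/2}.$$
A second application of (4) now yields
$$M_p\Big(\frac1m\sum_{b\le m}\big(R_b^*R_b-\mathbb E R_b^*R_b\big)\Big)\le\frac{Cp^{5/2}L^{d+1}}{\sqrt m}\le CL^{-1/2}.\tag{6}$$

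*Sampling and observation noise.* For each fixed $a$, invariance of $\gamma$ gives
$$\int_Q\int(v_{x,q}-v_{x,\rho q})(a)^2\,dx\,\gamma(dq)\le4\rho^{-2d}\|v\|_2^2\le CTJ(v)^2 .$$
Given $W$, the operator $\tilde R_b$ is thus an average of $Tm$ independent, identically distributed operators of norm at most $CL^{d+1/2}\sqrt T\,|z_{b,t}|$. Apply (4) conditionally on $W$, and then integrate the $p$th power over $W$. Since $\mathbb E|z_{b,t}|^p\le(Cp)^{p/2}$,
$$M_p(\tilde R_b-R_b)\le CpL^{d+1/2}/\sqrt m\le C/L.\tag{7}$$

By Markov's inequality, $\|X\|_{\rm op}\le eM_p(X)$ except with probability $e^{-p}$. So all $m+1$ operators in (6) and (7) have norm $o(1)$, except with negligible probability. Together with (5), this gives $\tilde J=(1+o(1))J$ uniformly on $V$. $\square$

**Proof of Theorem 1.** There are $2Tm^2$ queries, all within distance $CLm$ of $\mathcal X$.

Let $J_0$ be the minimum of $J$ over filters in $V$ of mass one. Such filters have $\|v\|_2\ge c\Lambda^{-d}$. With Lemma 3, this gives $1/T\le J_0\le C\mathcal E_T(\phi)$. On the event of Lemma 4,
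$$J(\tilde v)\le4J_0,\qquad J_0/2\le\tilde J(\tilde v)\le2J_0.\tag{8}$$

Work in the truncated model, fix $x\in\mathcal X$, and condition on first $m$ batches for which (8) holds. Put $\bar f(x)=\int\tilde v_{x,\rho}\,g^\circ\,da$. By independence, $\bar f(x)-f^\circ(x)$ is a centred Gaussian variable. By (2) and Lemma 2, its standard deviation is at most $CJ_0$, since the truncation error is negligible.

Given $W$ as well, the $m$ estimates in Step 4 are independent. They have mean $\bar f(x)$ and variance at most
$$\Sigma=\frac{|B|}{Tm}\int\tilde v_{x,\rho}^2\,\big((g^\circ)^2+\sigma^2\big)\,da .$$
By Minkowski's inequality, the $L^p$ norm of $\Sigma$ is at most $CpL^dJ_0^2/m$. Thus $\Sigma\le J_0^2$ except with negligible probability. In that case, Chebyshev's and Hoeffding's inequalities put the median within $2J_0$ of $\bar f(x)$, except with probability $e^{-m/8}$.

Clipping cannot increase the error when $|f(x)|\le T$, and $f-f^\circ$ has negligible variance. Returning to the original model, we obtain, uniformly in $x\in\mathcal X$ and $t\ge0$,
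$$\mathbb P\big(|\tilde f(x)-f(x)|>CJ_0(1+t)\big)\le2e^{-t^2/2}+\text{negligible}.\tag{9}$$
Integrate (9) over $t\le\Lambda$. Since $|\tilde f|\le T$, the remaining event contributes negligibly by Cauchy–Schwarz. This proves the mean squared error bound.

The grids are nested, so (8) implies
$$r\le\Big(\max_{\mathcal X}f-\max_{G(2J_0)}f\Big)+2\max_{G(J_0/2)}|\tilde f-f| .$$
Each term has expectation at most $CJ_0\sqrt{\log(2+1/J_0)}$. For the first, use (3) and Dudley's bound on the modulus of continuity. For the second, use (9) and a union bound over at most $CJ_0^{-d/\alpha}$ points. The event on which (8) fails contributes negligibly. The regret bound follows because $s\sqrt{\log(2+1/s)}$ is increasing.

(a) For each $\omega$, the function $\delta\mapsto\widehat\phi(\delta\omega)$ is real-analytic and equals $1$ at zero. It cannot vanish at every rational point of $\Delta$. By uniqueness of the Fourier transform, the functions $\widehat p_a=e^{-i\omega\cdot\xi}\widehat\phi(\delta\omega)$, for $a\in\mathbb R^d\times\Delta$, therefore have dense span in $L^2(S)$.

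Along a dense sequence of queries, each repeated infinitely often, the variance (1) thus tends to zero at every $x$. Every initial segment of this sequence is admissible for large $T$. Dominated convergence gives $\mathcal E_T(\phi)\to0$.

(b) Multiplying the resolutions by $s$ amounts to running the algorithm with the window $Z_s\phi$. Only Lemma 3 refers to the benchmark. In its proof, replace $v_1$ by $s^{-d}v_1(u/s,\delta)$, whose kernel for the new window is $Z_sK_{v_1}$. A Matérn spectrum satisfies $S(\omega/s)\le CS(\omega)$, so $\|Z_sK_{v_1}-I\|\le C\mathcal E_T(\phi)$. The rest of the proof is unchanged. $\square$

### A.2 Proof: Regret Rates for Matérn Priors

**Proof of Lemma 5.** Let $v$ be a filter supported on $\{|u|\le\Lambda/2\}\times\Delta$. Estimate $\int v_{x,1}g\,da$ by Monte Carlo, using $T$ independent uniform queries in $\{|\xi|\le\Lambda\}\times\Delta$. The posterior mean is at least as accurate, so averaging over the design gives
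$$\mathcal E_T(\phi)^2\le\|K_v-I\|^2+C\Lambda^d\|v\|_2^2/T.\tag{10}$$
The same bound holds for a filter $v(u)$ that uses only $\delta=1$. Below, Fourier transforms of filters are taken in $u$.

*Order $\beta$.* Let $\Omega=T^{1/(2\nu+2\beta+d)}$ and $b(\omega)=c(1+|\omega|^2)^\beta e^{-|\omega|^2/\Omega^2}$. For small $c$, we have $0\le b\Phi\le1$ everywhere and $b\Phi\ge c'$ on $|\omega|\le\Omega$. With $N=\lceil C\log T\rceil$, take the Landweber filter
$$\widehat v(\omega,\delta)=\widehat\phi(-\delta\omega)\,b(\omega)\sum_{i=0}^{N-1}\big(1-b(\omega)\Phi(\omega)\big)^i,\qquad\delta\in\Delta .$$
Then $1-\widehat K_v=(1-b\Phi)^N$. This gives $\|K_v-I\|^2\le C\Omega^{-2\nu}$, while $\|v\|_2^2\le CN^2\Omega^{2\beta+d}$.

By Assumption 2, $\widehat v$ extends analytically to a fixed strip $|\operatorname{Im}\omega|\le c$. The integral of its modulus over each horizontal plane is at most $e^{C\log^2T}$. Shifting the contour gives $|v(u,\delta)|\le e^{C\log^2T-c|u|}$. Restricting $v$ to $|u|\le\Lambda/2$ therefore has a negligible effect, and (10) proves the claim.

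*Gaussian window.* Use $\delta=1$, $N=\lfloor\frac14\log_4T\rfloor$ and
$$\widehat v(\omega)=e^{-|\omega|^2/2}\sum_{i=0}^N\frac{|\omega|^{2i}}{i!}.$$
Its analytic extension is bounded by $C4^Ne^{-|\operatorname{Re}\omega|^2/4}$ on $|\operatorname{Im}\omega|\le1$. So $|v(u)|\le CT^{1/4}e^{-|u|}$, and restriction is again harmless. Also, $1-\widehat K_v(\omega)$ is the probability that a Poisson variable of mean $|\omega|^2$ exceeds $N$. This is at most $\min(1,e|\omega|^2/N)^{N+1}$. Hence $\|K_v-I\|^2\le CN^{-\nu}$, and (10) applies. $\square$

**Proof of Theorem 2.** *Upper bounds.* We have $n=T^{1+o(1)}$. For $\nu\le2$, combine Theorem 1 and Lemma 5.

Let $\nu>2$, and let $x_*$ maximize $f$ on $\mathcal X$. We first show that every random point $\tilde x\in\mathcal X$ satisfies
$$\mathbb E|\tilde x-x_*|\le C\sqrt{\mathbb E\,r}.\tag{11}$$
Let $f'$ be an independent copy of $f$. Then $f+sf'$ has the law of $\sqrt{1+s^2}f$, and
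$$\max_{\mathcal X}(f+sf')\ge f(\tilde x)+s\max\{f'(\tilde x),f'(x_*)\}.$$
On $\mathcal X$, we have $\mathbb E\max\{f'(x),f'(y)\}\ge c|x-y|$. Taking expectations gives $cs\,\mathbb E|\tilde x-x_*|\le\mathbb E\,r+Cs^2$. Optimizing over $s>0$ proves (11).

Fix a small $\tau>0$. On (8), the side $h\asymp J_0^{1/\nu}$ takes boundedly many values. Matérn paths lie in $C^{\nu-\tau}(\mathcal X)$. By (9) and Fernique's theorem, outside an event of probability $O(J_0^4)$, all errors at the nodes are at most $J_0^{1-\tau}$ and $\|f\|_{C^{\nu-\tau}}\le J_0^{-\tau}$. The standard interpolation estimate then bounds the Lipschitz constant of the interpolant minus $f$ by
$$C\big(h^{-1}J_0^{1-\tau}+h^{\nu-1-\tau}J_0^{-\tau}\big)\le\eta:=CJ_0^{1-1/\nu-2\tau}.$$
Since $\tilde x$ maximizes the interpolant, $r\le\eta|\tilde x-x_*|$ outside the exceptional event. By (11), $\mathbb E\,r\le C\eta\sqrt{\mathbb E\,r}+CJ_0^2$, so $\mathbb E\,r\le C\eta^2$. Lemma 5 gives both upper bounds, because $\tau$ is arbitrary.

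*A criterion for lower bounds.* Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside radius $2$. Write $f=f_{\rm lo}+f_{\rm hi}$, with independent parts of spectra $S\chi(\cdot/\Omega)$ and $S(1-\chi(\cdot/\Omega))$. We claim that if $\Omega\to\infty$ and
$$\sqrt n\,\sup_{a,x}\big|\nabla_x\operatorname{Cov}(f_{\rm hi}(x),g(a))\big|\le\Omega^{1-\nu}/\log\Omega,\tag{12}$$
then every policy has $\mathbb E\,r\ge\Omega^{-\theta-o(1)}$.

Fix $\tau>0$, and put $t=\Omega^{-\max(1,\nu-1)-\tau}$ and $s=t\Omega^{1-\nu}=\Omega^{-\theta-\tau}$. Reveal $f_{\rm lo}$ to the policy in advance. Round its recommendation to a grid with polynomially many points in $\Omega$, fine enough to change the expected regret by $o(s)$.

Consider the increments $X_x^\pm=f_{\rm hi}(x\pm t\mathbf e)-f_{\rm hi}(x)$. The frequencies $2\Omega\le|\omega|\le3\Omega$ show that their variances are at least $cs^2$. Any design reduces such a variance by at most
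$$\sigma^{-2}\sum_{i\le n}\operatorname{Cov}(X_x^\pm,g(a_i))^2\le Cs^2/\log^2\Omega.$$
The posterior mean of $X_x^\pm$ is a martingale with conditionally Gaussian increments, whose variances sum to this reduction. It is therefore sub-Gaussian, and its largest absolute value on the grid has expectation $o(s)$. Dudley's bound for the band-limited field $f_{\rm lo}$ also gives
$$t^2\,\mathbb E\sup_{\mathcal X}|\partial_1^2f_{\rm lo}|\le t^2\Omega^{\max(2-\nu,0)+o(1)}=o(s).$$

On the event $\mathcal I=\{t\le\tilde x_1\le1-t\}$, choose the sign for which $\pm\partial_1f_{\rm lo}(\tilde x)\ge0$. Given the data and $f_{\rm lo}$, the difference $f(\tilde x\pm t\mathbf e)-f(\tilde x)$ is Gaussian with standard deviation at least $cs$. By Taylor's theorem and the two bounds above, the negative part of its mean has expectation $o(s)$. The regret dominates the positive part of this difference, so
$$\mathbb E\,r\ge cs\,\mathbb P(\mathcal I)-o(s).$$

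The prior has full support in $C(\mathcal X)$. So, with some probability $2p_0>0$, the value of $f$ at the centre exceeds by $1$ all its values on $\{x_1\notin[1/4,3/4]\}$. If $\mathbb P(\mathcal I)\le p_0$, then $\mathbb E\,r\ge p_0$. Otherwise $\mathbb E\,r\ge cs$. This proves the claim.

*Gaussian window.* The supremum in (12) is at most $Ce^{-c\Omega^2}$. Taking $\Omega=C\sqrt{\log n}$ proves the lower bound in (b).

*Windows of order $\beta>d/2$.* Define the densities
$$\phi_\pm(u)=N_\pm^{-1}e^{-|u|^2}\big(1\pm\zeta(u)\big),\qquad\zeta(u)=c\sum_{j\ge1}2^{-j(\beta-d/2)}\cos(2^j|u|^2),\tag{13}$$
where $c$ makes $|\zeta|\le1/2$ and $N_\pm$ normalizes. The Gaussian integral formula gives
$$\widehat\phi_\pm(\delta\omega)=\sum_{y\in\{0,\pm2,\pm4,\pm8,\dots\}}C_y\,e^{-\delta^2\mu_y(1+iy)},\qquad\mu_y=\frac{|\omega|^2}{4(1+y^2)},\quad|C_y|\asymp(1+|y|)^{-\beta}.$$
For $\delta\in\Delta$, the absolute values of the terms sum to at most $C(1+|\omega|)^{-\beta}$. This is the required upper bound on $\Phi$.

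For large $|\omega|$, choose $y_0=2^j\in[|\omega|,2|\omega|)$. Every other index satisfies $|y\mu_y-y_0\mu_{y_0}|\ge c|\omega|$. Multiply the series by $e^{i\delta^2y_0\mu_{y_0}}$ and integrate in the variable $\delta^2\in[\delta_0^2,1]$. The term $y_0$ has modulus at least $c|\omega|^{-\beta}$. Integrating the other exponentials exactly bounds their total by $C|\omega|^{-\beta-1}$. Cauchy–Schwarz gives $\Phi(\omega)\ge c|\omega|^{-2\beta}$. On bounded sets, $\Phi$ is continuous, and it is positive by analyticity. Thus both windows have order $\beta$.

To check (12), split the spectrum of $f_{\rm hi}$ into the pieces $S(\omega)\big(\chi(\omega/2\ell)-\chi(\omega/\ell)\big)$ for $\ell=\Omega,2\Omega,4\Omega,\dots$. Let $k_\ell$ be the corresponding kernels. The Matérn spectrum is a smooth symbol of order $-2\nu-d$. By rescaling, for each fixed even integer $N$ and smooth $h$,
$$\|\nabla k_\ell*h\|_\infty\le C\ell^{1-2\nu-d}\min\big(\|h\|_\infty,\ \ell^{-N}\|h\|_{C^N}\big).$$
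The function $e^{-|u|^2}\cos(2^j|u|^2)$ has $C^N$ norm at most $C2^{jN}$, and so do its dilations by $\delta\in\Delta_2$. Take $N>\beta-d/2$, and sum over $j$ and then over $\ell$. The supremum in (12) is at most $C\Omega^{1-2\nu-\beta-d/2}$. Hence (12) holds with $\Omega=(n\log^3n)^{1/(2\nu+2\beta+d)}$, which proves the lower bound in (a). $\square$

### A.3 Proof: Limits of Self-Calibration

**Proof of Theorem 3.** (a) Let $\phi$ have independent coordinates distributed as $\mathrm{Exp}(1)-1$, and let $\phi'$ be its reflection. Obtain $f'$ from $f$ by applying the Fourier multiplier $\overline{\widehat\phi}/\widehat\phi$. This multiplier has modulus one, so $f'$ has the same law as $f$. The pairs $(f,\phi)$ and $(f',\phi')$ give the same feedback at $\delta=1$. For any policy, the two expected regrets therefore sum to at least
$$\mathbb E\Big[\max_{\mathcal X}f+\max_{\mathcal X}f'-\max_{\mathcal X}(f+f')\Big].$$

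The integrand is nonnegative and continuous on $C(\mathcal X)^2$. Choose $t>2\pi$ with $\vartheta=-2(t-\arctan t)\notin2\pi\mathbb Z$. The support of a centred Gaussian measure is the closure of its Cameron–Martin space. Taking functions with spectra concentrating at $\pm t\mathbf e$ shows that the support of $(f,f')$ contains the pair $(\cos tx_1,\ \cos(tx_1+\vartheta))$. There the integrand equals $2-2|\cos(\vartheta/2)|>0$. So the expectation is positive.

(b) Use the windows (13), and let
$$h(x)=c\,\Omega^{-\nu-d/2}e^{-|x|^2}\cos(\Omega x_1),\qquad f_\pm=\pm N_\pm h .$$
The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$, so both functions lie in the unit ball for small $c$. The mean feedbacks under $(f_+,\phi_+)$ and $(f_-,\phi_-)$ differ by
$$2\int h(\xi+\delta u)\,e^{-|u|^2}du .$$
By Fourier inversion, this is $O(e^{-c\Omega^2})$ uniformly over queries. For $\Omega=C\sqrt{\log n}$, the chain rule for relative entropy and Pinsker's inequality put the two laws of the data within total variation $1/2$.

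For every recommendation, the two regrets sum to at least $c(\max_{\mathcal X}h-\min_{\mathcal X}h)\ge c'\Omega^{-\nu-d/2}$. One of the two expected regrets is therefore at least $c(\log n)^{-\nu/2-d/4}$. $\square$
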